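# A Complexity Dichotomy for Order-Constrained Separable Minimization and the $L_2-L_p$ Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a separable function under order constraints and bounds, where every term is a nonnegative combination of functions from a fixed finite family of piecewise polynomials. If the family is piecewise convex or concave after a common increasing change of variable on each piece, a global $\epsilon$-minimizer can be found in time polynomial in the input size and $\log\epsilon^{-1}$. We prove that for every other family this task is NP-hard, and that under the Exponential Time Hypothesis a power of $\epsilon^{-1}$ is unavoidable. For rational $p$, the order-constrained $L_2-L_p$ problem with a diagonal quadratic term is polynomial for $p=0$ and $p\ge1$, and NP-hard for every $0<p<1$. With bounded, well-conditioned data given in binary, it is NP-hard even to tell whether its global minimizer is zero or has full support. In contrast, descent to an $\epsilon$-KKT point takes time polynomial in the input size and $\log\epsilon^{-1}$.

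**Keywords** Nonconvex optimization · Bridge regression · Isotonic regression · Total variation · Complexity dichotomy

**Mathematics Subject Classification** 90C26 · 90C60 · 90C27 · 68Q17

## 1 Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{Minimize}& h(x)=\sum_{i=1}^n\varphi_i(x_i),\qquad \varphi_i=\sum_{k=1}^d w_{ik}f_k\\ \text{Subject to}& x_i\le x_j\quad\text{for }(i,j)\in\mathcal A\\ & \ell\le x_i\le u\quad\text{for all }i.\end{array}\tag{1}$$

The family $\mathcal F=\{f_1,\dots,f_d\}$ of functions on $[0,1]$ is fixed. The arc set $\mathcal A$, the weights $w_{ik}\ge0$ and the bounds $0\le\ell\le u\le1$ are the input. Our motivating example is the $L_2-L_p$ problem with order constraints:

$$\begin{array}{ll}\text{Minimize}& h(x)=\sum_i\left(\tfrac12q_ix_i^2+a_ix_i\right)+\lambda\sum_i x_i^p\\ \text{Subject to}& x_i\le x_j\quad\text{for }(i,j)\in\mathcal A\\ & x\ge0,\end{array}\tag{2}$$

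where $q_i>0$, $\lambda>0$ and $0^0=0$. In statistical terms, problem (2) is weighted isotonic regression with a bridge penalty.

Much of the work on $L_2-L_p$ minimization asks how the running time depends on the accuracy $\epsilon$. Bian, Chen and Ye [4] reach approximate stationary points in $O(\epsilon^{-2})$ or $O(\epsilon^{-3/2})$ iterations. Ge, He and He [10] reach an $\epsilon$-KKT point in $O(\log\epsilon^{-1})$ iterations by treating local convexity and local concavity separately. They extend this bound to linear constraints under an additional condition. Global minimization is strongly NP-hard [6], but that result relies on the coupling in the quadratic term, and it holds for $p=0$ as well.

Order constraints are a natural setting in which to seek a logarithmic bound for *global* minimizers, because the feasible set is a lattice and the objective is submodular. Convex terms are handled in time polynomial in $\log\epsilon^{-1}$ by Hochbaum and Queyranne [13]. Concave terms need a single minimum cut [16]. Han, Gómez and Pang [11] reduce convex submodular problems with indicator variables to the minimization of a submodular set function.

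For general nonconvex terms, one can discretize the variables and compute a minimum cut, as shown by Hochbaum [12] and Ishikawa [15]. This idea underlies the lifting method for total variation models [17], Bach's algorithms for nonconvex isotonic regression [2], and continuous submodular minimization [1,3]. The resulting bounds are polynomial in $\epsilon^{-1}$. Such a dependence is unavoidable for arbitrary functions, even in one variable. To our knowledge, it was not known whether it is needed for fixed simple functions, even when every $\varphi_i$ is quadratic. Burer, Natarajan and Willemsen [5] raise a related question for submodular quadratics on a box.

We settle the question for every finite family of piecewise polynomials with rational data (Theorem 1). Problem (1) is NP-hard if, at some point $t$, the nonnegative combinations of the vectors $(f_k'(t),f_k''(t))$ fill the plane. Otherwise it can be solved in time polynomial in the input size and $\log\epsilon^{-1}$. In particular, minimizing a separable quadratic over an order polytope is NP-hard.

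For problem (2) we prove more (Theorem 2). It is polynomial at $p=0$ and $p=1$, but for every rational $p$ in between it is NP-hard to locate a global minimizer even roughly. The same hardness holds when a total variation penalty replaces the constraints. The logarithmic bound for KKT points does survive (Theorem 3).

The tractable side of the dichotomy combines a short classification lemma with ideas from [11,13]. The main new step is a construction that doubles the set of optimal values of one variable at the cost of four new variables. We then compare two such constructions to encode PARTITION, in the way that Disser and Skutella [9] compare two counters in a flow network. Our reductions use numbers written in binary and general acyclic graphs. They make no claim about planar grids.

Section 2 gives the classification and the algorithm. Section 3 proves the dichotomy. Section 4 treats problem (2).

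**Notations:** All data, including $\epsilon$, are rational and written in binary. An *$\epsilon$-minimizer* is a feasible rational point whose value is within $\epsilon$ of the infimum. We write $t_+=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. An *up-set* of a set $X$ of variables is a subset $U\subseteq X$ with no arc from $U$ to $X\setminus U$. Its complement in $X$ is a *down-set* of $X$. For a vector $\Delta$, we let $\Delta_U=\sum_{i\in U}\Delta_i$. The smallest up-set minimizing $\Delta_U$ can be found by one minimum cut [16].

## 2 A 3-Case Classification

We first state our assumption on the family and the condition that separates the easy families from the hard ones.

**Assumption 1** *There is a finite set of rational breakpoints in $[0,1]$, including $0$ and $1$. On each open piece between consecutive breakpoints, every $f_k$ is a polynomial with rational coefficients. Its values at the breakpoints are rational.*

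Continuity is not required, so the $L_0$ penalty is allowed.

**Definition 1** A point $t$ other than a breakpoint is *mixed* if every vector in $\mathbb R^2$ is a nonnegative combination of the vectors $J_k(t)=(f_k'(t),f_k''(t))$.

Thus $t$ fails to be mixed exactly when all $J_k(t)$ lie in a closed half-plane whose boundary contains the origin.

**Lemma 1** *Suppose that $\mathcal F$ has no mixed point. Then there is a finite set $\Theta$ of algebraic numbers, containing the breakpoints, with the following property. On each component $I$ of $[0,1]\setminus\Theta$ there is a smooth function $g$ with $g'>0$ such that the functions $f_k\circ g^{-1}$ are all convex or all concave.*

*Proof* Let $W_{kl}=\det(J_k,J_l)=f_k'f_l''-f_k''f_l'$. Let $\Theta$ consist of the breakpoints and, in each piece, the zeros of those polynomials $f_k'$ and $W_{kl}$ that do not vanish identically there. On a component $I$, each $f_k'$ and each $W_{kl}$ has constant sign.

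If all $f_k$ are constant on $I$, take $g(t)=t$. Otherwise fix $t\in I$ and a closed half-plane through the origin containing all $J_l(t)$. Rotate it until its boundary first contains a nonzero vector $J_k(t)$. The numbers $W_{kl}(t)$, $1\le l\le d$, are then all nonnegative or all nonpositive, and the same holds throughout $I$.

Since $f_k$ is not constant on $I$, its derivative has no zero there. Choose $g=\pm f_k$ with $g'>0$. The second derivative of $f_l$ with respect to $g$ is
$$\frac{g'f_l''-g''f_l'}{(g')^3}=\pm\frac{W_{kl}}{(g')^3},$$
which proves the claim. □

Conversely, the same formula shows that an interval with such a function $g$ contains no mixed point. The mixed points form an open set, so the property in Lemma 1 is equivalent to their absence. There are therefore three cases.

- **Case 1:** the family is concave in $g$ on $I$. Only the ends of $I$ matter.
- **Case 2:** the family is convex in $g$ on $I$. Once we know which variables lie in $I$, their values follow by bisection.
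- **Case 3:** there is a mixed point. Near it, the family can imitate every separable quadratic, and this makes the problem hard.

When Case 3 does not occur, we use Algorithm 1. There $\Lambda$ denotes an integer bound on all $|f_k'|$.

**Algorithm 1** (for families without a mixed point)

1. Choose a positive integer $N\ge\Lambda\epsilon^{-1}\sum_{i,k}w_{ik}$, of polynomial bit length, such that $\ell$, $u$ and all breakpoints are multiples of $2/N$. Let $\Gamma=[\ell,u]\cap\frac1N\mathbb Z$.
2. Split $\Gamma$ into *segments*: the single points of $\Gamma\cap\Theta$ and the nonempty sets $\Gamma\cap I$. In Case 1, keep only the first and last points of $\Gamma\cap I$, each as its own segment. Denote the resulting segments by $\Gamma_1<\dots<\Gamma_{d'}$.
3. For $k\in\{1,\dots,d'\}^n$ with $k_i\le k_j$ on all arcs, define
$$\Phi(k)=\min\{h(x): x\text{ feasible},\ x_i\in\Gamma_{k_i}\text{ for all }i\}.$$
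4. Minimize $\Phi$ by submodular function minimization, and return a point attaining the minimum.

The grid is never listed. Each segment is stored by its two ends, and $d'$ is bounded in terms of $\mathcal F$.

## 3 Computational Complexity Analysis

We take the three cases in turn and then state the main theorem.

**Lemma 2** *The minimum of $\Phi$ is at most $\inf h+\epsilon$.*

*Proof* Applying one nondecreasing map to all coordinates preserves the order constraints. First use the map that fixes the multiples of $2/N$ and sends every other point to the midpoint of the two multiples enclosing it. A coordinate that moves stays in its open piece and travels less than $1/N$. We obtain a feasible point in $\Gamma^n$ at a cost of at most $\epsilon$.

Now let $t_0<t_1$ be the ends of a set $\Gamma\cap I$ in Case 1. Draw $\theta$ uniformly from $(g(t_0),g(t_1))$. Send $t\in[t_0,t_1]$ to $t_0$ if $g(t)\le\theta$ and to $t_1$ otherwise, and fix all other points. This map is nondecreasing and preserves $g(t)$ in expectation. By concavity, the expected objective value does not increase, so some choice of $\theta$ does not increase it. Repeat this for each such $I$. □

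The next lemma is the threshold argument of [13]. Note that it never needs to evaluate $g$.

**Lemma 3** *The value $\Phi(k)$, and a point attaining it, can be computed exactly in polynomial time.*

*Proof* Arcs between different segments are satisfied automatically, so we may treat the segments separately. Single points are trivial. Let $t_0<\dots<t_M$ be a segment in Case 2, and let $X$ be the set of variables assigned to it. Put $\Delta_i(j)=\varphi_i(t_{j+1})-\varphi_i(t_j)$. Then
$$\sum_{i\in X}\varphi_i(x_i)=\sum_{i\in X}\varphi_i(t_0)+\sum_{j=0}^{M-1}\Delta_{\{i\in X:\,x_i>t_j\}}(j).\tag{3}$$

Let $U_j$ be the smallest up-set of $X$ minimizing $\Delta_U(j)$. It is unchanged if $\Delta(j)$ is replaced by $\bar\Delta(j)=\Delta(j)/(g(t_{j+1})-g(t_j))$. By convexity, each $\bar\Delta_i(j)$ is nondecreasing in $j$.

Let $Y=U_{j+1}\setminus U_j$. Comparing $U_j$ with $U_j\cup U_{j+1}$ gives $\bar\Delta_Y(j)\ge0$, and hence $\bar\Delta_Y(j+1)\ge0$. So $U_j\cap U_{j+1}$ is also a minimizer at $j+1$, which forces $U_{j+1}\subseteq U_j$.

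The sets $U_j$ are therefore the level sets of a feasible point, and this point minimizes every term of the last sum in (3). Each of its coordinates is found by bisection on $j$, using $O(\log N)$ minimum cuts with rational capacities of polynomial length. □

**Lemma 4** *If $\mathcal F$ has no mixed point, Algorithm 1 returns an $\epsilon$-minimizer in time polynomial in the input size and $\log\epsilon^{-1}$.*

*Proof* Since $\Theta$ is a fixed set of algebraic numbers, the segments can be computed in polynomial time.

Let $x$ and $x'$ attain $\Phi(k)$ and $\Phi(k')$. Their coordinatewise minimum $x\wedge x'$ and maximum $x\vee x'$ are feasible for $k\wedge k'$ and $k\vee k'$. Separability gives $h(x\wedge x')+h(x\vee x')=h(x)+h(x')$, so
$$\Phi(k\wedge k')+\Phi(k\vee k')\le\Phi(k)+\Phi(k').$$

Identify $k$ with the set $\{(i,j):2\le j\le k_i\}$. These sets are closed under union and intersection and are described by an explicit list of implications. A submodular function on such a family can be minimized in polynomial time from a value oracle [18]. Lemma 3 supplies the oracle, and Lemma 2 gives the accuracy. □

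We turn to Case 3. It is convenient to work first with quadratics on all of $\mathbb R^n$ and to allow absolute differences.

**Definition 2** A *network* consists of acyclic order constraints on real variables $y_0,y_1,\dots$ and a function
$$E(y)=\sum_i(\alpha_iy_i^2+\beta_iy_i)+\sum_{i,j}\gamma_{ij}|y_i-y_j|+\gamma_0,\qquad\gamma_{ij}\ge0,\quad\sum_i\beta_i=0.$$
Its *curvature* is $A=\sum_i|\alpha_i|$. It *represents* a finite set $T\subset\mathbb R$ with *radius* $D$ if

(a) $E(y)\ge\operatorname{dist}(y_0,T)^2$ for every feasible $y$;

(b) for each $t\in T$, some feasible $y$ has $y_0=t$, $E(y)=0$ and $\|y\|_\infty\le D$.

Translating all variables changes the slopes of the convex terms in one direction and those of the concave terms in the other. We cancel the first change with a variable $z$ that jumps beyond all the others. We cancel the second with a variable $v$ that stays behind.

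**Lemma 5** *Let a network of curvature $A>0$ represent $T$ with radius $D$, and let $c>0$ satisfy $c\ge2D$. Then a network with four more variables and curvature $13A$ represents $(T-c)\cup(T+c)$ with radius $2c$.*

*Proof* Let $A^+=\sum_{\alpha_i>0}\alpha_i$ and $A^-=A-A^+$. Add variables $v,z,z^-,z^+$ with the constraints $z^-\le z\le z^+$, and define
$$\begin{aligned}E'={}&E(y)+2c\sum_{\alpha_i<0}|\alpha_i|\,|y_i-v|+2c\sum_{\alpha_i>0}\alpha_i|y_i-z|\\&+2A\left[v^2+2(z^-+c)^2+2(z^+-c)^2-z^2\right]+\gamma,\end{aligned}\tag{4}$$
where the constant $\gamma$ is chosen below. The new linear coefficients sum to zero, and the curvature is $A+12A$.

*Step 1. The lower bound.* Take a feasible point, and choose $\sigma\in\{-1,1\}$ with $\sigma z=|z|$. We have
$$|y_i-v|\ge\sigma(y_i-v),\qquad|y_i-z|\ge\sigma(z-y_i),\qquad(z^-+c)^2+(z^+-c)^2\ge(|z|-c)_+^2.\tag{5}$$
Since $\sum_i\beta_i=0$,
$$E(y-\sigma c\mathbf 1)=E(y)-2\sigma c\sum_i\alpha_iy_i+c^2(A^+-A^-).$$
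Substituting (5) into (4) therefore gives
$$E'\ge E(y-\sigma c\mathbf 1)+\left[2Av^2-2\sigma cA^-v\right]+G(|z|)+\gamma-c^2(A^+-A^-),\tag{6}$$
where $G(s)=2A[2(s-c)_+^2-s^2]+2cA^+s$. Set
$$v_*=\frac{cA^-}{2A}\in\left[0,\frac c2\right],\qquad z_*=2c-\frac{cA^+}{2A}\in\left[\frac{3c}2,2c\right].$$

The bracket in (6) equals $2A(v-\sigma v_*)^2-2Av_*^2$. For $s\ge c$,
$$G(s)=2A\left[(s-z_*)^2+2c^2-z_*^2\right]\ge G(z_*).$$
Moreover $G(z_*)<0=G(0)$, and $G$ is concave on $[0,c]$. Hence $G(s)\ge G(z_*)$ for all $s\ge0$.

Choose $\gamma=c^2(A^+-A^-)+2Av_*^2-G(z_*)$. The point $y-\sigma c\mathbf 1$ is feasible for the old network, so (6) yields
$$E'\ge E(y-\sigma c\mathbf 1)\ge\operatorname{dist}(y_0,T+\sigma c)^2.$$
This proves (a).

*Step 2. Equality.* Let $y^\circ$ be the point given by (b) for $t\in T$, and let $\sigma\in\{-1,1\}$. Put
$$y=y^\circ+\sigma c\mathbf 1,\quad v=\sigma v_*,\quad z=\sigma z_*,\quad z^-=\min\{z,-c\},\quad z^+=\max\{z,c\}.$$
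Since $D\le c/2$, we have $\sigma v\le c/2\le\sigma y_i\le3c/2\le\sigma z$ for all $i$. Thus (5) holds with equality, and $E'=E(y^\circ)=0$. All coordinates are at most $2c$ in absolute value. This proves (b). □

Recall the NP-complete problem PARTITION: given positive integers $b_1,\dots,b_m$ with sum $B$, decide whether $\sum_k\sigma_kb_k=0$ for some signs $\sigma_k\in\{-1,1\}$.

**Lemma 6** *From an instance of PARTITION one can construct, in polynomial time, acyclic order constraints on $n=O(m^2)$ real variables, a separable quadratic*
$$F(y)=\sum_i(\alpha_iy_i^2+\beta_iy_i)+\gamma,$$
*and positive integers $D,S\le(2^mB)^{O(1)}$ with $\sum_i(|\alpha_i|+|\beta_i|)+|\gamma|\le S$, such that:*

1. *$F(y)\ge0$ for all feasible $y$;*
2. *if the answer is yes, $F(y)=0$ for some feasible $y$ with $\|y\|_\infty\le D$;*
3. *if the answer is no, $F(y)\ge1/2$ for all feasible $y$.*

*Proof* The network $y_0^2$ represents $\{0\}$ with radius $0$. Let $c_k=5^kB+b_k$ and $c_k'=5^kB$. In both sequences, each term is at least four times the previous one. So $m$ applications of Lemma 5 to each sequence give networks representing
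$$T=\Big\{\sum_k\sigma_kc_k:\sigma\in\{-1,1\}^m\Big\},\qquad T'=\Big\{\sum_k\sigma_k'c_k':\sigma'\in\{-1,1\}^m\Big\},$$
both with radius $D=2c_m$.

If $\sum_k\sigma_kc_k=\sum_k\sigma_k'c_k'$, then $\sum_k\sigma_kb_k$ is a multiple of $10B$ of absolute value at most $B$, so it is zero. Conversely, if $\sum_k\sigma_kb_k=0$, we may take $\sigma'=\sigma$. Hence $T$ meets $T'$ exactly when the answer is yes.

Add the two networks, identifying their variables $y_0$. The sum is at least $\operatorname{dist}(y_0,T)^2+\operatorname{dist}(y_0,T')^2$. This is at least $1/2$ if the integer sets $T$ and $T'$ are disjoint. If they meet, (b) provides a zero of the sum within radius $D$.

Finally, replace each term $|y_i-y_j|$ by $2y_{ij}-y_i-y_j$, where $y_{ij}$ is a new variable with $y_i\le y_{ij}$ and $y_j\le y_{ij}$. The new expression is at least the old one, with equality at $y_{ij}=\max\{y_i,y_j\}$. The constraints remain acyclic. The bounds on $n$ and $S$ follow from (4), because each network has $4m+1$ variables and curvature $13^m$. □

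We also use the Exponential Time Hypothesis (ETH). By the sparsification lemma [14], it implies that for some $\delta>0$, 3-SAT formulas with $M$ variables and clauses in total cannot be decided in time $O(2^{\delta M})$. The textbook reduction through SUBSET SUM [8, Section 34.5] turns such a formula into an instance of PARTITION with $m+\log B=O(M)$. So under ETH, for some $\delta'>0$,
$$\text{PARTITION cannot be decided in time }\operatorname{poly}(m,\log B)\,(2^mB)^{\delta'}.\tag{7}$$

We can now prove the main result.

**Theorem 1** *Let $\mathcal F$ satisfy Assumption 1.*

1. *If $\mathcal F$ has no mixed point, an $\epsilon$-minimizer of problem (1) can be computed in time polynomial in the input size and $\log\epsilon^{-1}$.*
2. *If $\mathcal F$ has a mixed point, computing an $\epsilon$-minimizer is NP-hard, even when $\mathcal A$ is acyclic and all weights are at most $1$. Under ETH, there is $\nu>0$ such that no algorithm solves these instances in time $\operatorname{poly}(\text{input size})\cdot\epsilon^{-\nu}$.*

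*Proof* Part 1 is Lemma 4.

For part 2, choose a rational mixed point $t_0$, which is possible because the mixed points form an open set. A rational linear system with a nonnegative solution has a nonnegative rational one. So we can fix nonnegative rational combinations $g_1^\pm,g_2^\pm$ of the family such that, as $\xi\to0$,
$$g_1^\pm(t_0+\xi)=g_1^\pm(t_0)\pm\xi+O(|\xi|^3),\qquad g_2^\pm(t_0+\xi)=g_2^\pm(t_0)\pm\xi^2+O(|\xi|^3).$$

Take $F$, $D$, $S$ and the arcs from Lemma 6. Let $\omega=1/(CSD^3)$, where $C$ is a large integer depending only on $\mathcal F$. Define
$$\varphi_i=|\alpha_i|\,g_2^{\operatorname{sign}\alpha_i}+\omega|\beta_i|\,g_1^{\operatorname{sign}\beta_i},\qquad[\ell,u]=[t_0-\omega D,\ t_0+\omega D].$$
For large $C$, this interval lies in the piece containing $t_0$. There is also a constant $h_0$ such that, for $\|y\|_\infty\le D$,
$$\left|h(t_0\mathbf 1+\omega y)-h_0-\omega^2F(y)\right|\le O(S\omega^3D^3)\le\omega^2/8.$$

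Let $t_0\mathbf 1+\omega y$ be an $\epsilon$-minimizer for $\epsilon=\omega^2/8$. If the answer to PARTITION is yes, then $F(y)\le3/8$. If it is no, then $F(y)\ge1/2$. Evaluating $F(y)$ thus decides the instance.

Dividing $h$ and $\epsilon$ by a constant multiple of $S$ makes all weights at most $1$ and keeps $\epsilon^{-1}\le(2^mB)^{O(1)}$. The last claim now follows from (7). □

The condition is easy to check in standard models.

- The family $\{\pm t,\pm t^2\}$ is mixed everywhere. After rescaling the bounds, this shows that separable quadratic programming over an order polytope is NP-hard.
- Weighted least squares with a piecewise polynomial penalty $f$ uses the family $\{t^2,\pm t,f\}$. It has a mixed point exactly when $f''<0$ somewhere off the breakpoints. So the $L_0$ and capped $L_1$ penalties are tractable, whereas SCAD and MCP are NP-hard.
- Four translates of Tukey's biweight loss put one vector $J_k(t)$ in each open quadrant. So weighted isotonic regression with this loss and with bounds is NP-hard.
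- A family $\{\pm t,f\}$ never has a mixed point, however nonconvex $f$ is.

## 4 The Case of the $L_2-L_p$ Problem

Fix a rational $p=p_1/p_2\ge0$. Let $\bar x$ be a positive integer with $\bar x\ge\max_i(-a_i/q_i)$. Truncating all coordinates at $\bar x$ does not increase the objective of problem (2). So the substitution $x_i=(\bar xt_i)^{p_2}$ turns it into problem (1) for the family $\{t^{2p_2},\pm t^{p_2},t^{p_1}\}$. If $p=0$ or $p\ge1$, all these functions are convex in $g(t)=t^{p_2}$ on $(0,1)$, and Theorem 1 gives a polynomial algorithm.

For $0<p<1$, the proof of Theorem 1 would need artificial bounds, and it would only concern the objective value. The next theorem removes both restrictions.

**Theorem 2** *Fix a rational $p\in(0,1)$. Consider problem (2) with $\mathcal A$ acyclic, $\lambda=1$, $p(1-p)/2\le q_i\le4$ and $-5\le a_i<0$. It is NP-hard to distinguish between the following two cases:*

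1. *every global minimizer has all its coordinates in $[0.9,1.1]$;*
2. *the origin is the only global minimizer.*

*Computing an $\epsilon$-minimizer of these instances is also NP-hard. Under ETH, there is $\nu>0$ such that it cannot be done in time $\operatorname{poly}(\text{input size})\cdot\epsilon^{-\nu}$.*

*Proof* Let $\kappa=p(1-p)/2$, $r=1-p-\kappa\in(0,1)$ and
$$R(x)=x^p-1-p(x-1)+\kappa(x-1)^2.$$
Lemma 7 (see Appendix) collects the properties of $R$ that we need. All constants below depend only on $p$.

*Step 1. The instance.* Take $F$, $n$, $D$, $S$ and the arcs from Lemma 6. Let $K=Cn$, where $C$ is a large integer, and put
$$\theta=\frac\kappa{2S},\qquad\omega=\frac\theta{96KD^3},\qquad\rho=\omega D,\qquad\tilde F(x)=\theta\omega^2F\!\left(\frac{x-\mathbf 1}\omega\right).$$
Then $\rho\le1/(96C)$ and $12K\rho^3=\theta\omega^2/8$. On $[0,1]^n$ we have $|\tilde F|\le1$ and $\|\nabla\tilde F\|_1\le1$.

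Add variables $s_k,t_k\ge0$ for $1\le k\le K$, with $s_k\le x_i\le t_k$ for all $i$ and $k$. The objective is
$$H=\tilde F(x)+\sum_iR(x_i)+\sum_{k=1}^KP(s_k,t_k),$$
where
$$P(s,t)=R(s)+R(t)+\mu(s-1+\rho)^2+\frac r2(t-1-\rho)^2.$$
We define the rational number $\mu$ by requiring $H(0)=\theta\omega^2/4$, that is,
$$\tilde F(0)-nr+K\left[-2r+\mu(1-\rho)^2+\frac r2(1+\rho)^2\right]=\frac{\theta\omega^2}4.$$
This gives $\mu=3r/2+O(1/C)$, so $r\le\mu\le2r$ for large $C$.

Up to an additive constant, $H$ has the form (2) with $\lambda=1$. Its coefficients are listed in Table 1. They satisfy the stated bounds because $\theta(|\alpha_i|+|\beta_i|)\le\kappa/2$ and $p+2\kappa\le1$.

**Table 1** Coefficients of the instance

| Variable | $q/2$ | $a$ |
|---|---|---|
| $x_i$ | $\kappa+\theta\alpha_i$ | $-p-2\kappa-2\theta\alpha_i+\theta\omega\beta_i$ |
| $s_k$ | $\kappa+\mu$ | $-p-2\kappa-2\mu(1-\rho)$ |
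| $t_k$ | $\kappa+r/2$ | $-p-2\kappa-r(1+\rho)$ |

*Step 2. The location of a global minimizer.* A global minimizer exists because $H$ is continuous and coercive. At such a point, all pairs $(s_k,t_k)$ have the same value of $P$, since any pair may be replaced by any other. Hence each pair $(s,t)$ satisfies
$$H=\tilde F(x)+\sum_iR(x_i)+KP(s,t)\le H(0),\qquad0\le s\le x_i\le t.\tag{8}$$
Fix $\delta>0$, independent of $C$, with $\delta\le r/48$ and $\delta^{1-p}\le1/10$. Take $C$ large enough that $\rho\le\delta$. We consider three regions.

(i) Suppose $t<\delta$. Remove the $p$-th powers from the expression in (8), viewed as a function of $(x,s,t)$. On the unit cube, the gradient of what remains has $1$-norm at most $1+n+8K\le10K$. Thus
$$H-H(0)\ge Kt^p-10Kt,$$
which is positive unless $t=0$. By (8), we get $t=0$, and so $x=0$ and $s=0$.

(ii) Suppose $|s-1|<\delta$ and $|t-1|<\delta$. Let $e=\max\{|s-1+\rho|,|t-1-\rho|\}\le2\delta$. The numbers $s$, $t$ and $x_i$ are all within $\rho+e$ of $1$. By Lemma 7, the terms involving $R$ in (8) have total absolute value at most $3K(\rho+e)^3\le12K(\rho^3+e^3)$. Since $12e\le r/2$,
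$$H\ge\tilde F(x)+\frac{Kr}2e^2-12K(\rho^3+e^3)\ge\tilde F(x)-\frac{\theta\omega^2}8.\tag{9}$$

(iii) Suppose that neither (i) nor (ii) holds. By Lemma 7, the function $\psi(x)=R(x)+r(x-1)^2$ is nonnegative and vanishes only at $0$ and $1$. Setting $\rho=0$ and $\mu=3r/2$ in $P$ gives
$$P_0(s,t)=\psi(s)+\psi(t)+\frac r2\left[(s-1)^2-(t-1)^2\right].$$
For $0\le s\le t\le1$, all three terms are nonnegative, and they vanish together only at $(0,0)$ and $(1,1)$. For $t>1$, we have $R(t)\ge0$ and so $P_0\ge\frac r2(t-1)^2$. By compactness, there is $c_0>0$, independent of $C$, such that $P_0\ge c_0(1+t^2)$ in the present region.

Also $|P-P_0|\le O(1/C)(1+t^2)$, so $P\ge c_0/2$ for large $C$. Since $\tilde F\ge0$ and $R\ge-1$, we obtain $H\ge Kc_0/2-n\ge1>H(0)$ for large $C$. This contradicts (8).

Regions (i) and (ii) cannot both occur, because every pair encloses the same $x$. So a global minimizer is either the origin, or has all its coordinates within $\delta$ of $1$ and satisfies (9).

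*Step 3. The two answers.* If the answer to PARTITION is no, then $\tilde F\ge\theta\omega^2/2$. Now (9) would give $H\ge3\theta\omega^2/8>H(0)$, so the origin is the only global minimizer.

If the answer is yes, take the zero $y$ of $F$ from Lemma 6, and set $x=\mathbf 1+\omega y$, $s_k=1-\rho$ and $t_k=1+\rho$. This point is feasible, and
$$H\le3K\rho^3\le H(0)-\theta\omega^2/8.$$
So the origin is not optimal, and the first alternative of the theorem holds.

Finally, let $\epsilon=\theta\omega^2/16$. The value of an $\epsilon$-minimizer is at most $H(0)-\epsilon$ if the answer is yes, and at least $H(0)$ if it is no. This value can be computed to within $\epsilon/3$ in polynomial time. Since $\epsilon^{-1}\le(2^mB)^{O(1)}$, the remaining claims follow from the hardness of PARTITION and from (7). □

A total variation penalty can take the place of the constraints.

**Corollary 1** *Fix a rational $p\in(0,1)$. The two cases of Theorem 2 are NP-hard to distinguish for the unconstrained problem*
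$$\text{Minimize}\quad\sum_i\left(\tfrac12q_ix_i^2+a_i'x_i+|x_i|^p\right)+\tau\sum_{(i,j)\in\mathcal A}|x_i-x_j|,\qquad x\in\mathbb R^n,$$
*where $q_i>0$, $a_i'$, $\tau>0$ and $\mathcal A$ are the input.*

*Proof* Take an instance from Theorem 2 with $n$ variables in total, and extend its objective $h$ to $\mathbb R^n$ using $|x_i|^p$. Let $v(x)=\sum_{(i,j)\in\mathcal A}(x_i-x_j)_+$. Since $2t_+=|t|+t$, the function $h+6nv$ has the required form. We show that all its global minimizers are feasible for problem (2).

If $x$ has a negative coordinate, replacing $x$ by $x\vee0$ strictly decreases $h$, because $a_i<0$. It does not increase $v$.

Now let $x\ge0$ and $v(x)>0$. Let $x_i'$ be the smallest $x_j$ over all $j$ reachable from $i$, including $i$ itself. Then $x'$ is feasible and $0\le x_i-x_i'\le v(x)$. Each term of $h$ has slope at least $-5$ on $(0,\infty)$, so
$$h(x')\le h(x)+5nv(x)<h(x)+6nv(x).$$
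The two problems therefore have the same global minimizers. □

We close by showing that the obstruction is global. As in [10], the KKT conditions are imposed only on the support.

**Definition 3** A feasible point $x$ of problem (2) is an *$\epsilon$-KKT point* if $\sum_{i:\,x_i>0}\partial_ih(x)\,d_i\ge-\epsilon$ for every $d$ such that $\|d\|_\infty\le1$ and $d_i\le d_j$ on all arcs with $x_i=x_j>0$.

The origin always qualifies, so the objective value must be controlled as well.

**Theorem 3** *Fix a rational $p\in(0,1)$. Given a feasible rational point $x^0$ of problem (2), one can compute in polynomial time an $\epsilon$-KKT point $x$ with $h(x)\le h(x^0)+\epsilon$. The computation uses $O(n(\mathcal L+\log\epsilon^{-1}))$ minimum cuts, where $\mathcal L$ is the size of the data and $x^0$.*

*Proof* Write $h=\sum_i\varphi_i(x_i)$, and enlarge $\bar x$ so that $\bar x\ge\|x^0\|_\infty$. Put
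$$L=\min\left\{1,\Big(\frac{\lambda p}{\|a\|_\infty+2}\Big)^{1/(1-p)}\right\},\qquad M=2+\max_iq_i+\lambda(L/2)^{p-2}.$$
Choose a grid on $[0,\bar x]$ that contains the coordinates of $x^0$ and has step $\delta\le\min\{L/2,\epsilon/(2nM)\}$. This needs $N$ steps with $\log N=O(\mathcal L+\log\epsilon^{-1})$. Replace each $\varphi_i$ on the grid by a rational approximation with error at most $\delta^2$, and apply Lemma 8 (see Appendix). The resulting point $x$ satisfies $h(x)\le h(x^0)+2n\delta^2\le h(x^0)+\epsilon$.

Consider a nonempty level set $X=\{i:x_i=t\}$ with $t>0$. Moving all of $X$ down one step does not decrease the approximate objective. By concavity of $t^p$, some $i\in X$ must then satisfy $a_i+\lambda pt^{p-1}\le2\delta$. Hence $t\ge L$, a lower bound of the kind introduced in [7].

It follows that the one-step difference quotients of the approximations at $t$ are within $M\delta$ of $\varphi_i'(t)$. So every up-set $U$ and down-set $V$ of $X$ satisfy
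$$\sum_{i\in U}\varphi_i'(t)\ge-|U|M\delta,\qquad\sum_{i\in V}\varphi_i'(t)\le|V|M\delta.$$
For $t=\bar x$, the first inequality holds because all $\varphi_i'(\bar x)$ are positive.

A direction $d$ as in Definition 3 can be written as $d=\int_0^1(\mathbf 1_{\{d>s\}}-\mathbf 1_{\{d<-s\}})\,ds$. The two sets in the integrand meet each such $X$ in an up-set and a down-set, respectively. Summing over the level sets shows that the directional derivative is at least $-nM\delta\ge-\epsilon$. □

## Appendix

Let $p$, $r$ and $R$ be as in the proof of Theorem 2.

**Lemma 7** *We have $R(0)=-r$, and*
$$-r(1-x)^3\le R(x)\le0\quad(0\le x\le1),\qquad0\le R(x)\le(x-1)^3\quad(x\ge1).$$

*Proof* The value at $0$ is immediate. On $[0,1]$, the binomial series gives
$$R(x)=-\sum_{k\ge3}\left|\binom pk\right|(1-x)^k.$$
Setting $x=0$ shows that the coefficients sum to $r$, which proves the first pair of bounds. For the second pair, note that $R$ and its first two derivatives vanish at $1$, and that $R'''(x)=p(1-p)(2-p)x^{p-3}\in(0,1)$ for $x\ge1$. □

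For the last lemma, let the $\varphi_i$ be arbitrary rational-valued functions on $\{0,\dots,N\}$, where $N\ge2$. Put $\Delta_i(t)=\varphi_i(t+1)-\varphi_i(t)$. A set $X$ of variables is *up-stable at $t$* if $t=N$ or $\Delta_U(t)\ge0$ for all up-sets $U$ of $X$. It is *down-stable at $t$* if $t=0$ or $\Delta_V(t-1)\le0$ for all down-sets $V$ of $X$. Either property can be tested by one minimum cut.

**Lemma 8** *From any feasible grid point, $O(n\log N)$ minimum cuts suffice to find a feasible grid point of no larger value at which every level set $\{i:x_i=t\}$ is up-stable and down-stable at $t$.*

*Proof* We describe an upward sweep that makes all level sets up-stable and preserves down-stability. Running its mirror image first, and then the sweep itself, proves the lemma.

Process the occupied levels in increasing order. Let $X$ be the level set at the current level $t$. If $t=N$, stop. Otherwise let $U$ be the smallest up-set of $X$ minimizing $\Delta_U(t)$. By optimality, $X\setminus U$ is up-stable at $t$, the set $U$ is down-stable at $t+1$, and $\Delta_U(t)\le0$. The variables in $X\setminus U$ stay at $t$ for the rest of the sweep.

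If $U$ is nonempty, let $t'$ be the next occupied level, or $N$ if there is none. Write $\Psi=\sum_{i\in U}\varphi_i$, and call a level *good* if $U$ is down-stable there. Start with $j=t+1$ and $j'=t'+1$. While $j'>j+1$, take the integer midpoint $s$. If $s$ is good and $\Psi(s)\le\Psi(j)$, set $j=s$; otherwise set $j'=s$.

Throughout this bisection, $j$ is good and $\Psi(j)\le\Psi(t)$. Moreover, $j'=t'+1$, or $j'$ is not good, or $\Psi(j')>\Psi(j)$. At the end $j'=j+1$, and then the last alternative also implies that $j+1$ is not good. So either $j=t'$ or $j+1$ is not good. Move $U$ to level $j$. This keeps the point feasible and does not increase its value.

Down-stability is preserved. Indeed, every down-set of $X\setminus U$ is a down-set of $X$, the level $j$ is good, and a disjoint union of two sets that are down-stable at $j$ is down-stable at $j$.

It remains to count the steps. At most $n$ steps leave a variable behind, and at most $n+1$ steps end with $j=t'$. After any other move, $j+1$ is not good. The next step then cannot select all of $U$, so it leaves a variable behind. Hence there are $O(n)$ steps, each using $O(\log N)$ minimum cuts. □
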